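# Correlations at the hard and soft edges for a scale free family of Pfaffian ensembles joining orthogonal and symplectic symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an even number of ordered real points, we multiply the $\beta=1$ eigenvalue density by the Pfaffian of $(x_k-x_j)^{-2\mu}$, $0<\mu<1$. The interaction contains no length scale. It gives the orthogonal ensemble as $\mu\to0$, two superposed unitary ensembles at $\mu=\frac12$, and the doubly degenerate symplectic ensemble as $\mu\to1$. For the Laguerre weight with non-negative exponent and for the Gaussian weight, all correlations are computed. Their limits at the hard and soft edge respectively are Pfaffians built from fractional integrals of Bessel and Airy functions. The limit laws of the largest point are distinct, and join the $\beta=1$ and $\beta=4$ Tracy–Widom laws continuously. For $\mu\ne\frac12$ they are determined by a pair of third order differential equations. With the Gaussian weight, the soft edge limit persists for a class of regularly varying pair functions. On the circle, for a class of pair functions defined by a monotonicity condition, the family with its endpoints is the complete list of bulk limits.

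## 1 Introduction

The eigenvalues of the classical invariant random matrix ensembles have a probability density function (p.d.f.) of the form
$$\frac1C\prod_l w(x_l)\prod_{j<k}|x_k-x_j|^\beta, \tag{1.1}$$
where $\beta=1,2$ or $4$ according as the symmetry is orthogonal, unitary or symplectic. Two properties make these ensembles special. First, the interaction is scale free, so the local limits emerge without any parameter being tuned as the matrix grows. Second, the correlations are determinants or Pfaffians, which leads to differential equations for the law of the largest eigenvalue [20, 21].

The familiar ways of passing between the three cases keep only one of these properties. The transitions to unitary symmetry of Pandey and Mehta [15] are Pfaffian. Their edge correlations were computed by Forrester, Nagao and Honner [10], and the orthogonal-unitary case is now known to be universal for Wigner matrices [9]. The orthogonal-symplectic interpolation of Baik and Rains [3, 2] and the generalized plasma of [11] are Pfaffian too. But each of these has either a crossover length or a second species of particle. On the other hand, (1.1) is scale free for every $\beta>0$ and has an edge limit [17], with a matrix Painlevé description for even $\beta$ [24]. No Pfaffian formula is known for general $\beta$, nor for the correlations of the block models of Rider and Valkó [18].

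We will show that a continuum of ensembles has both properties. In [10] the $\beta=1$ and $\beta=4$ initial conditions enter only through an antisymmetric kernel, $\operatorname{sgn}$ or $\delta'$, with Fourier transform $1/k$ or $k$. This suggests the intermediate powers of $k$. So for $N=2n$ consider the p.d.f.
$$\frac1{C_N}\prod_{l=1}^N w(x_l)\prod_{j<k}(x_k-x_j)\;\operatorname{Pf}\,[f(x_k-x_j)]_{j,k=1}^N,\qquad x_1<\dots<x_N. \tag{1.2}$$
For free diffusion, the symplectic-unitary kernel of [10] at time $t$ is a multiple of $xe^{-x^2/4t}$. We take the pair function $f$ to be a superposition of these,
$$f(x)=\int_0^\infty\frac{x\,e^{-x^2/4t}}{4\sqrt{\pi t^3}}\,g(t)\,dt=\frac1\pi\int_0^\infty\frac{\omega(k)}k\sin kx\,dk,\qquad \omega(k)=k^2\int_0^\infty e^{-tk^2}g(t)\,dt. \tag{1.3}$$
The Fourier integral is meant as a distribution. Throughout, $g\ge0$ is continuous on $(0,\infty)$, not identically zero, integrable at $0$ and bounded at $\infty$. The scale free case is $g(t)=t^{-\mu}/\Gamma(1-\mu)$ with $0<\mu<1$, for which
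$$\omega(k)=k^{2\mu},\qquad f(x)=f_\mu(x):=\frac{\Gamma(2\mu)\sin\pi\mu}{\pi}\,\frac{\operatorname{sgn}x}{|x|^{2\mu}}. \tag{1.4}$$

Section 2 shows that (1.2) is a p.d.f. and sets out the formalism. The case (1.4) is then solved for the Laguerre weight in Section 3, with its hard edge limit (Theorem 1), and for the Gaussian weight in Section 4, with its soft edge limit (Theorem 2). The soft edge limit is unchanged when $g$ is multiplied by a positive continuous function that is slowly varying at $0$ and $\infty$ (Theorem 3).

Section 5 concerns the limit law $F_\mu$ of the largest point. For $\mu\neq\frac12$ we prove (Theorem 4) that
$$F_\mu(s)=\exp\Big(-\frac12\int_s^\infty(t-s)W(t)\,dt\Big),\qquad W=qp'-q'p, \tag{1.5}$$
where $(q,p)$ is the unique solution, with prescribed behaviour at $+\infty$, of
$$q'''=(s+3W)\,q'+(1-\mu)\,q,\qquad p'''=(s+3W)\,p'+\mu\,p. \tag{1.6}$$

In Section 6 we see that $F_\mu$ runs from the $\beta=1$ to the $\beta=4$ Tracy–Widom law, passing through the square of a rescaled $\beta=2$ law. We also show that on the circle, for non-increasing $g$, the only bulk limits are those indexed by $0\le\mu\le1$, and we determine their domains of attraction (Theorem 5). Two estimates and a uniqueness proof are deferred to the Appendices.

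All results are for even $N$. We do not prove universality with respect to the weight $w$, and we have no matrix model for generic $\mu$.

## 2 The formalism

### 2.1 Positivity

The function $f$ is bounded away from the origin, and $xf(x)$ is non-negative and locally integrable. When the Pfaffian in (1.2) is expanded, each factor $f(x_k-x_j)$ is accompanied by its own factor $x_k-x_j$. Hence (1.2) is integrable for the weights used below.

The power law Pfaffian also occurs in celestial mechanics [1]. Its sign is needed here only as a tool, and we obtain it by adapting the heat equation argument of Tribe and Zaboronski [23].

Start standard Brownian motions from $x_1<\dots<x_N$, remove any two when they meet, and let $\tau_1,\dots,\tau_n$ be the meeting times. Almost surely only one pair meets at a time. Let $T_x$ be the meeting time of an isolated pair at distance $x>0$. Then (1.3) says $f(x)=\frac12\mathbb E\,g(T_x)$.

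Suppose first that $g$ has compact support in $(0,\infty)$, and put $f_t(x)=\frac12\operatorname{sgn}(x)\,\mathbb E\,g(t+T_{|x|})$. This function is bounded, satisfies $(\partial_t+\partial_x^2)f_t=0$ for $x\ne0$, and has $f_t(0+)=\frac12g(t)$. Each term of $\operatorname{Pf}[f_t(x_k-x_j)]$ is a product over disjoint pairs, so the Pfaffian solves the backward heat equation.

On the wall $x_j=x_{j+1}$, rows $j$ and $j+1$ agree outside their common $2\times2$ block. The Pfaffian there is therefore $\frac12g(t)$ times the Pfaffian of the other points. It follows that the Pfaffian of the surviving particles, multiplied by $\prod_{\tau_l\le t}\frac12g(\tau_l)$, is a bounded martingale. Taking $t$ beyond the support of $g$ gives
$$\operatorname{Pf}[f(x_k-x_j)]=2^{-n}\,\mathbb E\prod_{l=1}^ng(\tau_l)\ \ge0. \tag{2.1}$$
A general $g$ is an increasing limit of compactly supported ones, so (2.1) holds in general.

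### 2.2 Correlation functions

Write $\hat\phi(\zeta)=\int e^{-\zeta x}\phi(x)\,dx$, and for real $\phi,\chi$ define
$$\langle\phi,\chi\rangle=\iint_{x<y}\big(\phi(x)\chi(y)-\phi(y)\chi(x)\big)f(y-x)\,dx\,dy=\frac1\pi\int_0^\infty\frac{\omega(k)}k\operatorname{Im}\big[\hat\phi(ik)\hat\chi(-ik)\big]dk. \tag{2.2}$$
Let $\varepsilon\phi(x)=\int_0^\infty f(v)\,(\phi(x-v)-\phi(x+v))\,dv$. The operator $\varepsilon$ multiplies $e^{ikx}$ by $\omega(|k|)/ik$.

Let $\phi_j$, $0\le j<N$, be $w$ times a polynomial of degree $j$. Put $\Phi_j=(\phi_j,\varepsilon\phi_j)^T$ and $M=[\langle\phi_i,\phi_j\rangle]$. We use two standard facts.

* The integral of $\det[\phi_i(x_j)]\operatorname{Pf}[f(x_k-x_j)]$ over $x_1<\dots<x_N<s$ equals $\operatorname{Pf}M$, computed with the restriction $y<s$ in (2.2) [7].
* If $M$ is invertible, the correlation functions of (1.2) are [16, 22]
$$\rho_{(m)}=\operatorname{Pf}[K(x_i,x_j)]_{i,j=1}^m,\qquad K(x,y)=K^0(x,y)+\begin{pmatrix}0&0\\0&f(y-x)\end{pmatrix}, \tag{2.3}$$
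where $K^0(x,y)=\sum_{i,j}\Phi_i(x)(M^{-1})_{ij}\Phi_j(y)^T$.

These hold for bounded $f$. They extend to our $f$ by the increasing approximation of $g$ used above and dominated convergence.

For vector functions write $(\Phi\wedge\Psi)(x,y)=\Phi(x)\Psi(y)^T-\Psi(x)\Phi(y)^T$. Suppose the $\phi_j$ are skew orthogonal, meaning that the only non-zero entries of $M$ above the diagonal are $r_j=\langle\phi_{2j},\phi_{2j+1}\rangle$. Then
$$K^0=\sum_{j=0}^{n-1}\frac1{r_j}\,\Phi_{2j+1}\wedge\Phi_{2j}. \tag{2.4}$$

### 2.3 Passage to the limit

Put
$$h=\operatorname{diag}(1-\mu,\mu),\qquad a=\mu-\tfrac12 .$$
Since $\det\ell^h=\ell$, the correlations in a scaled variable $x=x_0+\ell X$ have kernel $\ell^hK\ell^h$. We call this the scaled kernel. The term $f_\mu$ in (2.3) is unchanged by the scaling.

To control the singularity of $f$, expand (2.3) in the entries $f(X_i-X_j)$. A term is indexed by $k$ disjoint pairs. It is the product of their $f$'s with a minor Pfaffian of $K^0$ of order $2m-2k$. For each pair, replace one of the two surviving rows, and the matching column, by their divided difference. The term becomes a product of $k$ factors $(X_i-X_j)f(X_i-X_j)$ and a Pfaffian with continuous entries. On a compact interval $\Lambda$, Hadamard's inequality then gives
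$$\frac1{m!}\int_{\Lambda^m}\rho_{(m)}\le C^m\sum_{k\le m/2}\frac{m^{(m-k)/2}}{k!\,(m-2k)!}\le \tilde C^m m^{-m/4}.$$
The constants depend only on local bounds for $K^0$, its derivatives, and the measure $Xf(X)\,dX$. The method of moments now yields the following.

**Lemma 1.** *Let a sequence of point processes on an open interval have kernels of the form (2.3). Suppose that $K^0$ converges locally uniformly with all derivatives, and that the non-negative measures $Xf(X)\,dX$ converge vaguely. Then the processes converge in law. The correlation measures of the limit are given by the limiting kernel, and its local counts have all exponential moments.*

## 3 The Laguerre ensemble

In this section $w(x)=x^be^{-x}$ on $x>0$, with $b\ge0$, and $f=f_\mu$. Put $\kappa=b-a$. Both $a$ and $\kappa$ exceed $-\frac12$.

### 3.1 Skew orthogonal functions

Let $V_m$ be the space of polynomials of degree less than $m$, multiplied by $w$. Their transforms are $(1+\zeta)^{-b-m}$ times the polynomials of degree less than $m$. With $P_j^{(\kappa,a)}$ the Jacobi polynomial, define
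$$\hat\phi_{2j}(\zeta)=(1+\zeta)^{-b-1}\Big(\frac{\zeta-1}{\zeta+1}\Big)^jP_j^{(\kappa,a)}\Big(\frac{\zeta^2+1}{\zeta^2-1}\Big),\qquad\phi_{2j+1}=-(x\partial_x+1-\mu)\phi_{2j}. \tag{3.1}$$
Thus $\hat\phi_{2j}$ is $(1+\zeta)^{-b-2j-1}$ times an even polynomial which does not vanish at $-1$. The degrees are therefore correct.

In (2.2) substitute $\xi=(k^2-1)/(k^2+1)$, so that
$$(1-\xi)^\kappa(1+\xi)^a\,d\xi=2^{b+2}k^{2\mu}(1+k^2)^{-b-2}dk .$$
For $\chi\in V_{2j+1}$, only the odd part of the polynomial in $\hat\chi$ contributes to $\langle\phi_{2j},\chi\rangle$. The result is the Jacobi inner product of $P_j^{(\kappa,a)}$ with a combination of $k^{2i}(1+k^2)^{1-j}$, $i<j$. These are polynomials in $\xi$ of degree less than $j$, so $\langle\phi_{2j},V_{2j+1}\rangle=0$.

The form (2.2) is invariant under $\phi(x)\mapsto u^{1-\mu}\phi(ux)$. Hence $x\partial_x+1-\mu$ is skew-adjoint for it. As this operator maps $V_{2j}$ into $V_{2j+1}$, we also have $\langle\phi_{2j+1},V_{2j}\rangle=0$.

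Finally $\hat\phi_{2j+1}=(\zeta\partial_\zeta+\mu)\hat\phi_{2j}$, which equals $(2j+b+1)\hat\phi_{2j}/(1+\zeta)$ modulo $V_{2j+1}$. The Jacobi norm then gives
$$r_j=\frac{2j+b+1}\pi\int_0^\infty\frac{k^{2\mu}|\hat\phi_{2j}(ik)|^2}{1+k^2}\,dk=\frac{\Gamma(j+\kappa+1)\Gamma(j+a+1)}{2\pi\,j!\,\Gamma(j+b+1)}. \tag{3.2}$$
In particular $r_j\to1/2\pi$. Homogeneity of $\varepsilon$ shows that $\Phi_{2j+1}=-(x\partial_x+h)\Phi_{2j}$.

### 3.2 The thermodynamic limit

With $m_j=16(j+1)$, put $A_j(X)=\sqrt\pi\,m_j^{\,a}\,\phi_{2j}(X/m_j)$ and $B_j=\varepsilon A_j$. We need two facts about the transform $\hat A_j$.

By the Mehler–Heine formula [19, Theorem 8.1.1], $z^{b+1}\hat A_j(z)$ converges uniformly on $|z|\ge z_0$ for each $z_0>0$. The limit is given by
$$\hat A_j(z)\to z^{-\mu}\sqrt{\frac\pi z}\,e^{-1/8z}I_\kappa\Big(\frac1{8z}\Big)=z^{-\mu}\int_0^\infty e^{-zY}\frac{J_{2\kappa}(\sqrt Y)}{\sqrt Y}\,dY. \tag{3.3}$$
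Also $|P_j^{(\kappa,a)}(\cos\theta)|\le C(j+1)^{-1/2}(\sin\frac\theta2)^{-\kappa-1/2}(\cos\frac\theta2)^{-a-1/2}$ by [19, Theorem 7.32.2]. With $k=\cot\frac\theta2$ this says that $|\hat A_j(z)|\le C|z|^{-\mu}$ on the imaginary axis.

For $X>0$, invert the transforms along the segment $[-i,i]$ and the rays $\pm i+te^{\pm3\pi i/4}$, $t\geq0$. For $B_j$ there is an additional factor $z^{\mu-1}(-z)^\mu$. Dominated convergence shows that $A_j,B_j$ converge locally uniformly on $(0,\infty)$, with all derivatives, to
$$A^{\rm hard}(X)=\int_0^X\frac{(X-Y)^{\mu-1}}{\Gamma(\mu)}\frac{J_{2\kappa}(\sqrt Y)}{\sqrt Y}dY,\qquad B^{\rm hard}(X)=-\int_X^\infty\frac{(Y-X)^{-\mu}}{\Gamma(1-\mu)}\frac{J_{2\kappa}(\sqrt Y)}{\sqrt Y}dY. \tag{3.4}$$
The second integral is improper. These two fractional integrals correspond to the multipliers $z^{-\mu}$ and $-(-z)^{\mu-1}$.

The same contour gives, for any $\delta>0$, uniformly in $j$ and in $0<X\le X_1$,
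$$|(X\partial_X)^mA_j|\le CX^{-\delta},\qquad|(X\partial_X)^mB_j|\le C(1+X^{1-2\mu-\delta}). \tag{3.5}$$

Now scale by $x=X/8N$, and let $\Phi_{j,u}(X)=u^h(A_j(uX),B_j(uX))^T$. The scaled form of (2.4) is
$$\frac1n\sum_{j=0}^{n-1}\frac1{16\pi r_j}\,\Phi_{j,u}\wedge\partial_u\Phi_{j,u}\Big|_{u=(j+1)/n}.$$
Take $\delta<1-\mu$ in (3.5). The summand is then $O(u^{c-1})$ for some $c>0$, so the sum converges to an integral. The scaled density is at most $C(X^{-\delta}+X^{1-2\mu-2\delta})$, which is integrable at the origin. Lemma 1 gives the result.

**Theorem 1.** *Let $0<\mu<1$, $b\ge0$, $w(x)=x^be^{-x}$ and $f=f_\mu$. As $N=2n\to\infty$, the points $8Nx_j$ converge in law on $[0,\infty)$ to the Pfaffian process (2.3) with $f=f_\mu$ and*
$$K^0=\frac18\int_0^1\Phi^{\rm hard}_u\wedge\partial_u\Phi^{\rm hard}_u\,du,\qquad\Phi_u^{\rm hard}(X)=\begin{pmatrix}u^{1-\mu}A^{\rm hard}(uX)\\u^\mu B^{\rm hard}(uX)\end{pmatrix}.$$

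Fractional integrals also appear at the hard edge in the work of Katori and Tanemura [12]. There they come from a mismatch of Laguerre parameters, and the underlying pair function is $\operatorname{sgn}$.

## 4 Gaussian ensemble

Now $w(x)=e^{-x^2/2}$. On even real functions define
$$(\phi,\chi)_\omega=\frac1\pi\int_0^\infty\omega(k)\,\hat\phi(ik)\hat\chi(ik)\,dk ,$$
and write $\|\cdot\|_\nu$ for the norm when $\omega=k^{2\nu}$. Let $V$ be the space of even polynomials of degree less than $N$, multiplied by $w$.

Functions of equal parity are skew orthogonal, and $\langle\phi,-\chi'\rangle=(\phi,\chi)_\omega$. So for any $g$ we may take the $\phi_{2j}$ to be an orthogonal basis of $V$, with $\phi_{2j+1}=-\phi_{2j}'$. Then
$$K^0=\sum_{j<n}r_j^{-1}\,\Phi_{2j}\wedge\Phi_{2j}',\qquad r_j=\|\phi_{2j}\|_\omega^2. \tag{4.1}$$

### 4.1 Skew orthogonal functions

For $f=f_\mu$, orthogonality of the Laguerre polynomials gives
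$$\phi_{2j}(x)=\frac1\pi\int_0^\infty L_j^a(k^2)e^{-k^2/2}\cos kx\,dk,\qquad r_j=\frac{\Gamma(j+a+1)}{2\pi\,j!}. \tag{4.2}$$
In particular the normalization in (1.2) is $C_N=\prod_{j<n}j!\,\Gamma(j+\mu+\frac12)$.

Let $\mathcal C$ run from $\infty e^{-i\pi/3}$ to $0$ to $\infty e^{i\pi/3}$ along the two rays, and put $e_j=\big(\frac{1+u}{1-u}\big)^je^{-ux^2/2}$. For $x>0$, with principal branches,
$$\phi_{2j}=\frac{2^{-a}}{\sqrt{2\pi}}\int_{\mathcal C}\frac{(1+u)^a\,e_j}{u^{\mu}(1-u)}\frac{du}{2\pi i},\qquad\varepsilon\phi_{2j}=2^a\sqrt{2\pi}\,r_j\int_{\mathcal C}\frac{(-u)^{\mu-1}e_j}{(1-u)^{a+1}}\frac{du}{2\pi i}. \tag{4.3}$$
For the first formula, insert $\sum_jL_j^a(y)t^j=(1-t)^{-a-1}e^{-yt/(1-t)}$ in (4.2), integrate over $k$, and put $t=(1-u)/(1+u)$.

For the second, use $\int_0^\infty y^aL_j^a(y)e^{-\lambda y}dy=2\pi r_j(\lambda-1)^j\lambda^{-j-a-1}$. This shows that the Laplace transform of $\varepsilon\phi_{2j}$ in the variable $x^2/2$ is $2^a\sqrt{2\pi}\,r_j\,\zeta^{\mu-1}(1-\zeta)^j(1+\zeta)^{-j-a-1}$. Invert it with $\zeta=-u$.

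### 4.2 The thermodynamic limit

Introduce
$$x=\sqrt{2N}+\ell X,\qquad\ell=2^{-1/2}N^{-1/6},\qquad u=N^{-1/3}z,\qquad v_j=4\ell^2(n-j). \tag{4.4}$$
Then $x^2/2=N+N^{1/3}\tilde X$ with $\tilde X=X+\ell^4X^2$. Let $N^{(\mu-1)/3}A_{N,j}(X)$ and $N^{-\mu/3}B_{N,j}(X)$ denote the two integrals in (4.3), and put $\theta_j^2=2\pi r_j/n^a$. We find
$$r_j^{-1/2}\ell^h\Phi_{2j}=\sqrt{2\ell^3}\,\Phi_{N,j},\qquad\Phi_{N,j}=(\theta_j^{-1}A_{N,j},\ \theta_jB_{N,j})^T. \tag{4.5}$$
So the scaled form of (4.1) is $2\ell^2\sum_j\Phi_{N,j}\wedge\Phi_{N,j}'$, with derivatives in $X$.

If $v_j\to v$, then $\theta_j\to1$ and $e_j\to e^{z^3/3-(X+v)z}$. This leads to the functions
$$A_\lambda(X)=\int_{\mathcal C}z^{-\lambda}e^{z^3/3-Xz}\frac{dz}{2\pi i}=\int_0^\infty\frac{v^{\lambda-1}}{\Gamma(\lambda)}\operatorname{Ai}(X+v)\,dv,$$
$$B_\mu(X)=\int_{\mathcal C}(-z)^{\mu-1}e^{z^3/3-Xz}\frac{dz}{2\pi i}=\int_0^\infty\frac{v^{-\mu}}{\Gamma(1-\mu)}\operatorname{Ai}(X-v)\,dv. \tag{4.6}$$
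Integration by parts in $z$ gives
$$A_\lambda'''=XA_\lambda'+(1-\lambda)A_\lambda,\qquad B_\mu'''=XB_\mu'+\mu B_\mu. \tag{4.7}$$
As $X\to+\infty$ we have $A_\lambda\sim X^{-\lambda/2}\operatorname{Ai}(X)$ and $B_\mu\sim X^{-\mu}/\Gamma(1-\mu)$. Both relations may be differentiated.

It remains to dominate the integrals and the sum. On $\mathcal C$, with $r=|u|$, write $\log\big|\frac{1+u}{1-u}\big|=r-\gamma(r)$. Then $\gamma'=(2r^2+r^4)/(1+r^2+r^4)$ and $c\min(r^3,r)\le\gamma\le r$. Hence
$$|e_j|=\exp\big(-j\gamma-(n-j)r-\tfrac12\tilde X|z|\big)\le\exp\big(-c\min(|z|^3,N^{2/3}|z|)-(\tfrac14v_j+\tfrac12\tilde X)|z|\big).$$
For $A_{N,j}$, replace the part $|z|<8$ of $\mathcal C$ by the circular arc to the right of the origin. On this arc $|e_j|\le Ce^{-(\tilde X+v_j)\operatorname{Re}z}$. For $X\ge X_0$ and $N$ large we obtain
$$|\partial^mA_{N,j}|\le Ce^{-X-v_j},\qquad|\partial^mB_{N,j}|\le C(1+|X|)^m(1+v_j)^{-\mu-\min(m,1)}. \tag{4.8}$$

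Moreover $\theta_j^{\pm2}\le C(n/(j+1))^{|a|}$. So the terms with $j<n/2$ contribute $O(N^{-4\mu/3})$, and the others form a dominated Riemann sum of step $4\ell^2$. The scaled density is $O((1+|X|)e^{-X})$, so no point escapes to $+\infty$. Lemma 1 now applies.

**Theorem 2.** *Let $0<\mu<1$, $w(x)=e^{-x^2/2}$ and $f=f_\mu$. As $N=2n\to\infty$, the points $(x_j-\sqrt{2N})/\ell$ converge in law to the Pfaffian process (2.3) with $f=f_\mu$ and*
$$K^0(X,Y)=\frac12\int_0^\infty(\Phi\wedge\Phi')(X+v,Y+v)\,dv,\qquad\Phi=(A_\mu,B_\mu)^T. \tag{4.9}$$
*Moreover $\mathbb P(x_N\le\sqrt{2N}+\ell s)\to F_\mu(s)$, the probability that this process has no point in $(s,\infty)$.*

We check in Section 6.2 that $F_\mu(-\infty)=0$, so that $F_\mu$ is a distribution function.

### 4.3 Regularly varying pair functions

Let $g(t)=t^{-\mu}L(t)$, with $L$ positive, continuous, and slowly varying at $0$ and at $\infty$. The orthogonal functions are no longer explicit. We compare with the previous case through an extremal problem, in the spirit of Lubinsky's method for $\beta=2$ [13].

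Multiplying $g$ by a constant does not change (1.2), so for each $N$ we may assume $\omega(1/\ell)=\ell^{-2\mu}$. Write $\omega(k)=k^{2\mu}\sigma(k)$, and fix $0<\delta<\min(\frac14,\mu,1-\mu)$.

Apply the uniform convergence theorem and Potter's bounds [4, Theorems 1.2.1, 1.5.6] to $\omega(k)=\int_0^\infty e^{-t}g(t/k^2)\,dt$. They show that $\sigma\to1$ uniformly for $\ell k$ in compact subsets of $(0,\infty)$, and that $\sigma^{\pm1}\le C((\ell k)^\delta+(\ell k)^{-\delta})$. Therefore, uniformly in $k>0$,
$$|\sigma^{\pm1}-1|\le o(1)\big((\ell k)^{2\delta}+(\ell k)^{-2\delta}\big). \tag{4.10}$$

#### The extremal problem

Take a distribution $\Xi$ in the Sobolev space $H^{-m}$ and a smooth function $\chi$. Let both be supported in $[s,s+R]$, where $R$ and $m$ are fixed and $s\ge X_0$. With $x=x(X)$ as in (4.4), define a functional $\xi$ and an even function $\eta$ by
$$\xi(\phi)=\ell^{1-\mu}\int\Xi(X)\phi(x)\,dX,\qquad\hat\eta(ik)=\ell^\mu\int\chi(X)\frac{\sin kx}k\,dX .$$
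Thus $\eta$ is smooth and compactly supported, $\eta'=-\frac12\ell^{\mu-1}\chi$ for $x>0$, and $(\eta,\phi)_\omega=\ell^\mu\int\chi\,\varepsilon\phi\,dX$. Put
$$Q_\omega=\min_{\phi\in V}\big(\|\eta-\phi\|_\omega^2-2\xi(\phi)\big)=\|\eta\|_\omega^2-\sum_{j<n}r_j^{-1}\big(\xi(\phi_{2j})+(\eta,\phi_{2j})_\omega\big)^2 .$$
This is a quadratic form in $(\Xi,\chi)$. Call its kernel $Q_\omega(X,Y)$. By (4.1), (1.3) and the identity $(\partial_x-\partial_y)\sin kx\sin ky=k\sin k(y-x)$, the whole scaled kernel is
$$\ell^hK\ell^h=\ell^{-1}(\partial_X-\partial_Y)\,Q_\omega(X,Y). \tag{4.11}$$

#### Comparison with the power law

For $\omega=k^{2\mu}$, write $Q_\mu$ for the form. Let $P$ be the orthogonal projection onto $V$, and let $k_\xi\in V$ represent $\xi$. The minimum is attained when $\eta-\phi$ equals $\varrho=(1-P)\eta-k_\xi$. We claim that
$$\frac1\pi\int_0^\infty(1-\sigma^{-1})\,k^{2\mu}\hat\varrho^2\,dk\le Q_\omega-Q_\mu\le\frac1\pi\int_0^\infty(\sigma-1)\,k^{2\mu}\hat\varrho^2\,dk, \tag{4.12}$$
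where $\hat\varrho=\hat\varrho(ik)$. For the upper bound, use this minimizer as a trial function. For the lower bound, apply $\sigma t^2\ge2t\hat\varrho-\sigma^{-1}\hat\varrho^2$ with $t=\hat\eta-\hat\phi$. Then note that $2(\varrho,\eta-\phi)_\mu-2\xi(\phi)$ does not depend on $\phi\in V$, and so equals $Q_\mu+\|\varrho\|_\mu^2$.

By (4.10) we need to bound $\|\varrho\|_{\mu\pm\delta}$. Appendix A shows that $P$ is bounded in these norms uniformly in $N$, and that
$$\min_{\phi\in V}\|\eta-\phi\|^2_{\mu\pm\delta}\le C\ell^{1\mp2\delta}(1+|s|)^8\|\chi\|_{H^4}^2. \tag{4.13}$$
Since $(1-P)\eta=(1-P)(\eta-\phi)$, the same bound holds for $(1-P)\eta$.

By duality, $\|k_\xi\|_{\mu\pm\delta}=\sup\{\xi(P\phi):\|\phi\|_{\mu\mp\delta}\le1\}$. Its square is therefore at most a constant times $\sum_j\xi(\phi_{2j})^2/r_j$, computed at parameter $\mu\mp\delta$. By (4.5) and (4.8) this is $O(\ell^{1\mp2\delta}e^{-2s}\|\Xi\|^2_{H^{-m}})$. Altogether, uniformly in $s\ge X_0$,
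$$\ell^{-1}|Q_\omega-Q_\mu|\le o(1)\big(e^{-2s}\|\Xi\|_{H^{-m}}^2+(1+|s|)^8\|\chi\|_{H^4}^2\big). \tag{4.14}$$

#### Convergence of the process

Cut the scaled kernel off smoothly to a bounded interval, and regard its entries as operators
$$K_{11}:H^{-5}\to H^5,\quad K_{12}:H^5\to H^5,\quad K_{21}:H^{-5}\to H^{-5},\quad K_{22}:H^5\to H^{-5}.$$
By (4.11), (4.14) and polarization, each differs from its power law counterpart by $o(1)$ in norm. As $m$ is arbitrary, the first three differences are $o(1)$ in trace norm. The power law counterparts are bounded in these same norms by Section 4.2.

The integral of (2.3) against a product of smooth test functions is a polynomial in traces of cyclic products of the four entries. For singular $f$ this follows by the approximation in Section 2.2. No cycle consists of $K_{22}$ alone. Hence the moments of smooth linear statistics have the same limits as in Theorem 2, and by Lemma 1 these limits determine the law.

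Finally, on $[s,s+2]$ the trace norm of the change in $K_{12}$ is $o(1)e^{-s}(1+|s|)^4$. Summing over a partition of unity shows that no point escapes to $+\infty$.

**Theorem 3.** *Let $0<\mu<1$, $w(x)=e^{-x^2/2}$ and $g(t)=t^{-\mu}L(t)$, with $L$ positive, continuous and slowly varying at $0$ and $\infty$. Then both conclusions of Theorem 2 hold, with the same scaling and the same limits.*

## 5 The largest point

In this section $\mu\ne\frac12$, and $Z=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

### 5.1 A determinant with a smooth kernel

On a half-line the singular term in (2.3) can be removed. Define
$$T\phi(x)=\int_0^\infty f_\mu(v)\big(\phi(x+v)-c\,\phi(x)\big)dv,$$
where $c=0$ if $\mu<\frac12$ and $c=1$ if $\mu>\frac12$. Then $(\varepsilon+T)\phi(x)=\int_0^\infty f_\mu(v)(\phi(x-v)-c\,\phi(x))\,dv$.

Put $\tilde\Phi_j=(\phi_j,(\varepsilon+T)\phi_j)^T$. The skew product (2.2), restricted to $y<s$, equals $M_{ij}+\int_s^\infty\tilde\Phi_i^TZ\tilde\Phi_j$. The first fact of Section 2.2, together with $\det(1+AB)=\det(1+BA)$, gives
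$$\mathbb P(x_N\le s)^2=\det(1+\tilde K_NZ)_{(s,\infty)} .$$
Here $\tilde K_N$ is (4.1) with $\tilde\Phi$ in place of $\Phi$.

The operator $T$ scales in the same way as $\varepsilon$. It preserves the exponential bounds in (4.8), and it multiplies $e^{-zX}$ by $z^{2\mu-1}/(2\cos\pi\mu)$. After conjugation by $\operatorname{diag}(e^{X/2},e^{-X/2})$ the scaled kernel is $O(e^{-(X+Y)/4})$. We may therefore pass to the limit in the Fredholm series.

Shift the interval to $(0,\infty)$, and define
$$\Theta_j(X)=\tilde\Phi^{(j)}(X+s),\qquad\tilde\Phi=\Big(A_\mu,\ B_\mu+\frac{A_{1-\mu}}{2\cos\pi\mu}\Big)^T.$$
The result is
$$F_\mu(s)^2=\det(1+\mathcal KZ)_{(0,\infty)},\qquad\mathcal K(X,Y)=\frac12\int_0^\infty(\Theta_0\wedge\Theta_1)(X+v,Y+v)\,dv. \tag{5.1}$$
The kernel is analytic in $s$, with the same bounds for $|\operatorname{Im}s|\le1$. So $F_\mu^2$ is real analytic. It is also non-negative and non-decreasing, and tends to $1$. It therefore never vanishes, and $\mathcal R=(1+\mathcal KZ)^{-1}$ exists for all real $s$.

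### 5.2 Differential equations

We use the commutator method of Tracy and Widom [20]. For other Fredholm Pfaffians with kernels of Hankel composition type, see [6].

All operators act on smooth vectors whose first component decays faster than any exponential and whose second grows at most polynomially, together with all derivatives. This class is preserved by $\mathcal R$. A prime now denotes $\partial_s$. Put
$$\Psi_j=\mathcal R\Theta_j,\qquad u_{ij}=\frac12\int_0^\infty\Theta_i^TZ\Psi_j\,dX,\qquad y=u_{01},\qquad(q,p)^T=\Psi_0(0).$$
Antisymmetry of $\mathcal K$ gives $\mathcal R^TZ=Z\mathcal R$, and so $u_{ij}=-u_{ji}$.

If a derivation $D$ satisfies $D(\mathcal KZ)=-\frac12(\Theta_k\wedge\Theta_l)Z$, then
$$(D\mathcal R)\Theta_j=u_{lj}\Psi_k-u_{kj}\Psi_l. \tag{5.2}$$

#### Translation

From (5.1), $\mathcal K'=-\frac12\Theta_0\wedge\Theta_1$. Hence $(\log F_\mu)'=y$, and (5.2) gives
$$\Psi_j'=\Psi_{j+1}+u_{1j}\Psi_0-u_{0j}\Psi_1,\qquad u_{ij}'=u_{i+1,j}+u_{i,j+1}+u_{i0}u_{1j}-u_{i1}u_{0j}.$$
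In particular $u_{02}=y'+y^2$ and $u_{12}+u_{03}=y''+3yy'+y^3$. Successive differentiation now gives
$$\Psi_0'=\Psi_1-y\Psi_0,\qquad\Psi_0''=\Psi_2-2y\Psi_1+(y^2-y')\Psi_0,$$
$$\Psi_0'''+6y'\Psi_0'=\Psi_3-2y\Psi_2+2u_{02}\Psi_1-u_{03}\Psi_0. \tag{5.3}$$

Next apply $\partial_X-\partial_s$ to $\Psi_1+\mathcal KZ\Psi_1=\Theta_1$ and integrate by parts. This gives $(\partial_X-\partial_s)\Psi_1=-\mathcal R\,\mathcal K(\cdot,0)Z\Psi_1(0)$. Differentiating the integral that defines $y$, we obtain
$$2y'=\Big(-\Theta_0(0)^T+\int_0^\infty\Psi_0(X)^TZ\,\mathcal K(X,0)\,dX\Big)Z\Psi_1(0).$$
The integral is the transpose of $(\mathcal KZ\Psi_0)(0)=\Theta_0(0)-\Psi_0(0)$. Since $\Psi_1=\Psi_0'+y\Psi_0$, it follows that
$$2y'=-\Psi_0(0)^TZ\Psi_1(0)=-(qp'-q'p)=-W. \tag{5.4}$$

#### Dilation

Let $\mathcal E=X\partial_X+h$. By (4.7), $\tilde\Phi$ satisfies $\partial_X^3\tilde\Phi=\mathcal E\tilde\Phi$. Hence
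$$\mathcal E\Theta_0=\Theta_3-s\Theta_1,\qquad\mathcal E\Theta_1=\Theta_4-s\Theta_2-\Theta_1 .$$
So $\mathcal E_X+\mathcal E_Y$, applied to the integrand in (5.1), gives the total derivative
$$\partial_v\big[\Theta_0\wedge\Theta_3-2\,\Theta_1\wedge\Theta_2-(s+v)\,\Theta_0\wedge\Theta_1\big].$$
The bracket is $O(v^{-2\mu})$ at infinity.

Because $\operatorname{tr}h=1$, we have $Z\mathcal E=-\mathcal E^TZ$. No boundary term arises, since $X\partial_X$ vanishes at $0$. Thus
$$[\mathcal E,\mathcal KZ]=-\tfrac12\big(\Theta_0\wedge\Theta_3-2\,\Theta_1\wedge\Theta_2-s\,\Theta_0\wedge\Theta_1\big)Z .$$
Using (5.2) term by term, and then (5.3),
$$\mathcal E\Psi_0=\Psi_3-2y\Psi_2+2u_{02}\Psi_1-u_{03}\Psi_0-s(\Psi_1-y\Psi_0)=\Psi_0'''+(6y'-s)\Psi_0'.$$
At $X=0$ the left side is $h\Psi_0(0)$. In view of (5.4), this is the system (1.6).

### 5.3 Behaviour at infinity

For large $s$ use the norm
$$\|\Xi\|=\sup_X A_\mu(s)^{-1}e^{\sqrt sX/2}|\Xi_1(X)|+\sup_X s^\mu|\Xi_2(X)| .$$
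The asymptotics stated after (4.7) give $\|\Theta_m\|=O(s^{m/2})$ for $m=0,1$. They also give
$$\mathcal K_{11}=O\big(A_\mu(s)^2e^{-\sqrt s(X+Y)/2}\big),\quad\mathcal K_{12}=O\big(s^{-\mu}A_\mu(s)e^{-\sqrt sX/2}\big),\quad\mathcal K_{22}=O(s^{-2\mu}).$$
So $\|\mathcal KZ\|=O(\epsilon)$ with $\epsilon=s^{-\mu-1/2}A_\mu(s)$.

The Neumann series then gives $y\sim\frac12A_\mu B_\mu$. With $\Psi_0'=\Psi_1-y\Psi_0$ it also gives $\|\partial_s^m(\Psi_0-\Theta_0)\|=O(\epsilon s^{m/2})$ for $m=0,1$. Now $s^{-\mu}\epsilon=O(s^{-3\mu}A_{1-\mu}(s))$. Hence, as $s\to+\infty$,
$$q^{(m)}\sim A_\mu^{(m)},\qquad(p-B_\mu)^{(m)}\sim\frac{A_{1-\mu}^{(m)}}{2\cos\pi\mu}\qquad(m=0,1). \tag{5.5}$$
Appendix B shows that these conditions single out one solution. Integrating (5.4) twice, and the estimate for $y$ once, completes the proof of the following.

**Theorem 4.** *Let $0<\mu<1$, $\mu\ne\frac12$. The system (1.6) has exactly one solution near $+\infty$ satisfying (5.5). It extends to the whole real line, and $F_\mu$ is given by (1.5). As $s\to+\infty$,*
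$$1-F_\mu(s)\sim\frac{s^{-\frac34-\frac32\mu}\,e^{-\frac23s^{3/2}}}{4\sqrt\pi\,\Gamma(1-\mu)}. \tag{5.6}$$

## 6 Discussion

### 6.1 Connection with $\beta=1,2$ and $4$

At $\mu=\frac12$ we have $f_\mu(x)=1/\pi x$. With $\Delta$ the Vandermonde product, a known identity [8, 18] reads
$$\Delta(x)\operatorname{Pf}\Big[\frac1{x_k-x_j}\Big]=2^{-n}\sum_{|I|=n}\Delta(x_I)^2\Delta(x_{I^c})^2 .$$
So (1.2) is the superposition of two independent unitary ensembles of $n$ points. Thus
$$F_{1/2}(s)=F_{\rm GUE}(2^{-2/3}s)^2 .$$
The known tail of $F_{\rm GUE}$ shows that (5.6) holds here too. The laws $F_\mu$, $0<\mu<1$, are therefore all distinct.

The measure $xf_\mu(x)\,dx$ tends to $\frac12|x|\,dx$ as $\mu\to0$, and to a unit mass at the origin as $\mu\to1$. Accordingly (1.2) tends to the orthogonal ensemble with weight $w$, and to the doubly degenerate symplectic ensemble with weight $w^2$. These are the two initial conditions of [10].

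The same happens in the edge limit. Move the contour for $A_\mu$ to the right of the origin, and move that for $B_\mu$ a distance $1/(1+|X|)$ to the left. This gives $A_\mu^{(m)}=O(e^{-X})$ and $B_\mu^{(m)}=O(X^{-m})$ at $+\infty$, uniformly for $\mu\in[0,1]$. By the mean value theorem the integrand of (4.9) is then $O(v^{-2})$. So (4.9) is continuous in $\mu\in[0,1]$, with all its derivatives.

At the endpoints, integration by parts gives
$$K_{12}\big|_{\mu=0}=K_{\rm Airy}(X,Y)+\tfrac12\operatorname{Ai}(X)\int_{-\infty}^Y\operatorname{Ai},\qquad K_{12}\big|_{\mu=1}=K_{\rm Airy}(X,Y)-\tfrac12\operatorname{Ai}(Y)\int_X^\infty\operatorname{Ai}.$$
Up to transposition, these are the $\beta=1$ and $\beta=4$ kernels of [10, Section 5.6]. The other entries follow from them in the usual way, because $B_0'=A_0$ and $A_1'=-B_1$. By Lemma 1 and the uniform decay of the density, $F_\mu(s)$ is continuous in $\mu$, and tends to $F_{\rm GOE}(s)$ and $F_{\rm GSE}(s)$ at the two ends.

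This provides a check on (1.6). Let $U''=sU+2U^3$ with $U\sim\operatorname{Ai}$, and put $I=\int_s^\infty U$ and $S=\int_s^\infty U^2=U'^2-sU^2-U^4$. Substitution shows that (1.6) has the solutions
$$(q,p)=(U+S,\ 1)\quad(\mu=0),\qquad(q,p)=\big(2\tanh\tfrac I2,\ \tfrac12U-\tfrac12S\tanh\tfrac I2\big)\quad(\mu=1).$$
In (1.5) they give $F_{\rm GUE}^{1/2}\,e^{-I/2}$ and $F_{\rm GUE}^{1/2}\cosh(I/2)$. These are the formulas of [21] for $F_{\rm GOE}$ and $F_{\rm GSE}$ in the present scaling.

### 6.2 Connection with the bulk

Put $\vartheta=\frac23t^{3/2}-\frac\pi4-\frac{\pi\mu}2$. Steepest descent in (4.6) gives, as $t\to+\infty$,
$$A_\mu(-t)\simeq\frac{\cos\vartheta}{\sqrt\pi\,t^{1/4+\mu/2}}+\frac{t^{\mu-1}}{\Gamma(\mu)},\qquad B_\mu(-t)\simeq-\frac{\sin\vartheta}{\sqrt\pi\,t^{3/4-\mu/2}} .$$
The error in each term is $O(t^{-3/2})$ times its amplitude, and the expansions may be differentiated.

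In (4.9) replace $X,Y$ by $-\alpha+X/\sqrt\alpha$ and $-\alpha+Y/\sqrt\alpha$, and put $t=\alpha-v=\alpha u^2$. The following parts are $O(1)$:

* the range $t\le1$;
* the error terms, and the product of the two non-oscillating terms, which are integrable;
* all terms with phase near $\vartheta$ or $2\vartheta$, after one integration by parts.

These parts vanish in the scaled kernel as $\alpha\to\infty$. In the remaining terms the difference of the two phases tends to $\pm u(X-Y)$. The limit is
$$K_{11}=\frac1\pi\int_0^1\frac{u\sin u(X-Y)}{\omega(u)}du,\quad K_{12}=\frac{\sin(X-Y)}{\pi(X-Y)},\quad K^0_{22}=\frac1\pi\int_0^1\frac{\omega(u)}u\sin u(X-Y)\,du, \tag{6.1}$$
with $\omega(u)=u^{2\mu}$ and $f=f_\mu$. The convergence holds with all derivatives, so by Lemma 1 the processes converge.

The limit has density $1/\pi$. For small $X$, its two point function $\rho_{(2)}(0,X)$ is asymptotic to a positive multiple of $|X|^{1-2\mu}$. The level repulsion exponent thus takes every value in $(-1,1)$.

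The kernel tends to zero as $|X-Y|\to\infty$. The number of points in $[0,R]$ therefore has variance $o(R^2)$, and the probability that this interval is empty tends to zero. That probability is an upper bound for $F_\mu(-\infty)$. Hence $F_\mu(-\infty)=0$.

### 6.3 All bulk limits on the circle

On the circle the analogue of (1.2) is proportional to
$$\prod_{j<k}\sin\frac{\theta_k-\theta_j}2\;\operatorname{Pf}[f^{\rm c}(\theta_k-\theta_j)],\qquad f^{\rm c}(\theta)=\frac1\pi\sum_{k=\frac12,\frac32,\dots}\frac{\omega(k)}k\sin k\theta. \tag{6.2}$$
For $0<\theta<2\pi$ we have $f^{\rm c}(\theta)=\frac12\mathbb E\,g(T_\theta)$, where $T_\theta$ is now the meeting time on the circle. The proof of (2.1) applies. The extra wall $\theta_N=\theta_1+2\pi$ is handled by the symmetry $f^{\rm c}(2\pi-\theta)=f^{\rm c}(\theta)$.

The functions $\cos k\theta,\sin k\theta$, with $k=\frac12,\dots,n-\frac12$, are skew orthogonal. Put $\theta=X/n$ and $\omega_n(u)=\omega(nu)/\omega(n)$. After a constant diagonal conjugation, (2.4) becomes the Riemann sum for (6.1) with $\omega_n$ in place of $\omega$.

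Suppose that $g$ is non-increasing. Then $\omega$ is non-decreasing and $\omega/k^2$ is non-increasing, so
$$\min(1,u^2)\le\omega_n(u)\le\max(1,u^2).$$
Every subsequence therefore has a further subsequence along which $\omega_n\to\omega_\infty$ locally uniformly. The limit is analytic, since $\omega_\infty(u)/u^2$ is completely monotone in $u^2$. Along this subsequence the Riemann sums converge. The non-negative measures $Xf(X)\,dX$ converge as distributions, hence vaguely. By Lemma 1 the process converges to the one given by (6.1) and (1.3) with $\omega=\omega_\infty$.

This process determines $\omega_\infty$. Write $D(X)=K_{11}(X,0)$ and $S(X)=K_{12}(X,0)$. Integrate both $\rho_{(2)}(0,X)$ and $\rho_{(3)}(0,X,Y)$ against $e^{-X^2/2\epsilon^2}$, and the latter also against a smooth test function of $Y$.

The terms not containing $f(X)$ add up to a smooth function vanishing at $X=0$, so they contribute $O(\epsilon^3)$. On the other hand $\int e^{-X^2/2\epsilon^2}Xf(X)\,dX\ge c\epsilon^2$, because $\omega_\infty\ge1$ on $[1,\infty)$. So the terms containing $f(X)$ dominate. As $\epsilon\to0$, the ratio of the two integrals tends to the test function integrated against
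$$\frac1\pi+\frac{D(Y)S'(Y)-S(Y)D'(Y)}{D'(0)} .$$
Since $D(0)=0$, this determines $D/D'(0)$. Together with $\omega_\infty(1)=1$ it determines $\omega_\infty$ on $(0,1]$, and by analyticity everywhere.

A bulk limit thus exists exactly when $\omega_n$ converges. For monotone $\omega$ this means regular variation at $\infty$, with some index $2\mu\in[0,2]$. Karamata's Tauberian theorem turns this into a condition on $g$; see [4, Sections 1.7, 1.10] for both facts.

**Theorem 5.** *Let $g$ be as in (1.3), independent of $N$, and non-increasing. The points $n\theta_j$ of (6.2) converge in law as $n\to\infty$ if and only if $\int_0^tg$ is regularly varying at $t=0$. Its index is then $1-\mu$ for some $\mu\in[0,1]$, and the limit is (6.1) with $\omega(u)=u^{2\mu}$.*

Within this class, the $\beta=1$ and $\beta=4$ bulk processes are the two ends of a continuous family of attractors, each with its own domain of attraction.

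### 6.4 An open question

For $0\le\mu\le\frac12$, consider the diffusions
$$dp_i=2\,db_i+\Big(s+2x-p_i^2+\frac{2(1-2\mu)}{p_i-p_j}\Big)dx,\qquad\{i,j\}=\{1,2\},$$
started from $+\infty$ at $x=0$. The probability that neither explodes is $F_{\rm GOE}(s)$ at $\mu=0$ by [5]. At $\mu=\frac12$ the particles decouple, and it is $F_{1/2}(s)$ by [17]. We conjecture that it equals $F_\mu(s)$ in between, but have not proved this.

## Appendix A

Here we prove the two estimates used in Section 4.3. Let $\nu=\mu+d\in(0,1)$ with $|d|<\frac14$.

*Boundedness of $P$.* This is a case of Muckenhoupt's weighted inequalities for Laguerre series [14]. We give a direct proof. Apply
$$L_m^{a+d}=\sum_{j\le m}\frac{(d)_{m-j}}{(m-j)!}L_j^a,$$
truncate to $j<n$, and convert back. The resulting sum telescopes:
$$\sum_{k=0}^K\frac{(-d)_k}{k!}\frac{(d)_{M-k}}{(M-k)!}=\frac{M-K}M\,\frac{(1-d)_K}{K!}\,\frac{(d)_{M-K}}{(M-K)!}.$$
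In the normalized basis (4.2) with parameter $\nu$, the projection $P$ fixes the first $n$ vectors. Taking $M=m-i$ and $K=n-1-i$, its entries for $i<n\le m$ are at most
$$C\Big(\frac m{i+1}\Big)^{1/4}\frac{t^d}{m-i},\qquad t=\frac{m-n+1}{n-i}.$$
For $i\ge n/2$ we have $m/(i+1)\le2+t$. This part is bounded by Hilbert's inequality, which says that $t^\lambda/(m-i)$ is a bounded matrix for $|\lambda|<\frac12$. For $i<n/2$, the sum of the squares of the entries is at most
$$Cn^{1/2}\sum_{m\ge n}m^{-3/2}\Big(\frac{m-n+1}n\Big)^{2d}=O(1).$$

*Proof of (4.13).* Expand in orthonormal Hermite functions, $\eta=\sum c_j\varphi_{2j}$ and $\eta'=\sum d_j\varphi_{2j+1}$. The operator
$$\ell^2(2N+3+\partial_x^2-x^2)=\partial_X^2-\tilde X+3\ell^2$$
multiplies $\varphi_{2j+1}$ by $v_j$. Hence
$$G^2:=\sum_j(1+v_j^2)^2d_j^2\le C\ell^{2\mu-1}(1+|s|)^8\|\chi\|_{H^4}^2 .$$
We have $d_j=\sqrt{j+1}\,c_{j+1}-\sqrt{j+1/2}\,c_j$, and the $c_j$ decay rapidly. Iterating gives $|c_j|\le Cj^{-1/2}\sum_{i\ge j}|d_i|$. For $v_j\le2$, the Cauchy–Schwarz inequality then gives $|c_j|\le CG\ell^2(1+|v_j|)^{-3/2}$.

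Let $\lambda_j=\min(1,(1-v_j)_+)$ and $\psi=\sum\lambda_jc_j\varphi_{2j}$. Then $\eta-\psi\in V$ and $\|\psi\|_{L^2}\le CG\ell$. The coefficients of $\psi'$ are
$$\lambda_jd_j+(\lambda_{j+1}-\lambda_j)\sqrt{j+1}\,c_{j+1},$$
so $\|\psi'\|_{L^2}\le CG$. Finally $k^{2\nu}\le\ell^{-2\nu}(1+\ell^2k^2)$ gives $\|\psi\|_\nu^2\le CG^2\ell^{2-2\nu}$, which is (4.13).

## Appendix B

Here we prove the uniqueness in Theorem 4. For $0<\lambda<1$ let $\mathcal L_\lambda=\partial^3-s\partial-(1-\lambda)$. Its kernel is spanned by
$$\psi_1=A_\lambda(s),\qquad\psi_2=B_{1-\lambda}(s),\qquad\psi_3=A_\lambda(e^{2\pi i/3}s).$$
As $s\to+\infty$, their logarithmic derivatives are asymptotic to $-\sqrt s$, $(\lambda-1)/s$ and $\sqrt s$. So in variation of constants for $\mathcal L_\lambda\phi=\varrho$, the coefficient of $\psi_i$ has derivative $O(|\varrho|/s|\psi_i|)$.

Suppose that $|\varrho|\le s^{-3\mu}A_\lambda$ on $[s_0,\infty)$, with $s_0$ large, and that $\phi=o(A_\lambda)$. Integrate the coefficients from $+\infty$. The condition on $\phi$ excludes a homogeneous part, and we get
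$$|\phi|+s^{-1/2}|\phi'|\le Cs^{-3\mu}A_\lambda\quad\text{on }[s_0,\infty), \tag{B.1}$$
with $C$ independent of $s_0$.

Let $\delta q,\delta p$ be the differences of two solutions of (1.6) that satisfy (5.5). Then $\delta q=o(A_\mu)$ and $\delta p=o(A_{1-\mu})$. The quantity
$$G=\sup_{s\ge s_0}\Big(\frac{|\delta q|+s^{-1/2}|\delta q'|}{A_\mu}+\frac{|\delta p|+s^{-1/2}|\delta p'|}{A_{1-\mu}}\Big)$$
is finite. By (5.5) we have $|W|\le Cs^{1/2-\mu}A_\mu$, $|\delta W|\le CGs^{1/2-\mu}A_\mu$ and $|p'|\le Cs^{-\mu-1}$. Since $A_\mu\sim s^{1/2-\mu}A_{1-\mu}$, it follows that
$$|\mathcal L_\mu\delta q|=3|\delta(Wq')|\le CGs^{-3\mu}A_\mu,\qquad|\mathcal L_{1-\mu}\delta p|=3|\delta(Wp')|\le CGs^{-3\mu}A_{1-\mu}.$$
By (B.1), $G\le Cs_0^{-3\mu}G$. Hence $G=0$ once $s_0$ is large.
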